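# A Sharp $\sqrt n$ Lower Bound on Barrier Increment Uncertainty for Lipschitz Systems with Noisy State Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter that acts on a state estimate must know how far the next barrier value can lie from its prediction. Echigo et al. show that, for Lipschitz dynamics, this uncertainty is sub-Gaussian with a dimension-free parameter, provided the state is Gaussian. We prove that this proviso cannot be dropped, even if the exact Bayes filter is available. We construct time-invariant $L$-Lipschitz plants in dimension $n$ with a Gaussian initial state, isotropic Gaussian process noise, and isotropic Gaussian measurements of the whole state. At any time between $C\ln n$ and $e^{c\sqrt n}$, no estimator predicts the increment of a linear barrier to within $c\sqrt n$ with probability above $1/2+o(1)$. Every $L>1$ is possible when the process noise is small enough relative to the sensor noise, and every noise ratio is possible when $L$ is a large enough constant. The orders $\sqrt n$ and $\ln n$ are optimal, and the statement is false for $L\le1$. For these plants, state feedback holds a corridor for exponentially many steps, while every output feedback leaves it within $O(\ln n)$ steps, both with high probability.

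## I. Introduction

Probabilistic control barrier functions (CBFs) certify safety by bounding the upper tail of a barrier increment. Echigo et al. [1] treat the case of an uncertain state. Their Theorem 1 bounds the sub-Gaussian parameter of the increment by Lipschitz constants and the largest eigenvalues of two covariance matrices. The state dimension does not appear. Their particle certificates rest on this bound.

The theorem assumes that the state is Gaussian at every step, with moments supplied by an estimator such as an extended Kalman filter. For a nonlinear plant this is an approximation. One might hope that the bound survives for the true conditional law, since Lipschitz maps preserve Gaussian concentration and a full-state sensor keeps the error bounded in every direction. We determine how badly this hope can fail.

*Related Works.* Exit bounds for CBFs under state estimation must control the error of the estimated barrier value [2]. Positive results for the exact filter, such as dimension-free Wasserstein contraction [3] and Poincaré inequalities [4], use models that preserve log-concavity. Rebeschini and van Handel [5] show that an infinite-dimensional filter can fail to forget its initial condition. Their example observes products of neighboring spins, a device we also use. It concerns filter stability, and the spins themselves are not measured.

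The closest lower bounds are static. Nonsmooth functionals of a Gaussian mean are hard to estimate [6], [7]. For Lipschitz functionals, the worst-case squared error from one observation is of order $n$ times the noise variance [8, Theorem 2.2]. There an adversary chooses the unknown vector freely. Here a fixed Lipschitz map must create the hard distribution from Gaussian noise and sustain it, while every intermediate state is disturbed and measured. State-secrecy codes [9] also hide a state from an observer, but they do so by designing the transmitted signal.

Our proof borrows wiretap coding [10], angular synchronization [11], information percolation [12], [13], and the reduction of noisy leakage to random erasures in masked circuits [14].

*Statement of Contributions.* Let $q$ and $r$ be the process and sensor noise variances.

1. We construct $L$-Lipschitz plants whose barrier increment has mean conditional variance of order $n$, at all times from $C\ln n$ to $e^{c\sqrt n}$. This holds for every $L>1$ if $q/r\le c_0\min(L-1,1)^2$, and for all $q,r>0$ if $L$ is large enough. The barrier is linear and the input matrix is constant, which is the separable case of [1, Corollary 1].
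2. We show that the order $n$ and the logarithmic waiting time are optimal, and that the statement needs $L>1$. The formula of [1] fails on these plants even when it is given the exact conditional covariance.
3. In the same two regimes, we show that the worst-case corridor width needed by output feedback has exact order $\sqrt n$.

These results leave [1, Theorem 1] intact under its own assumptions. They limit how far it can be extended.

Section II fixes the model. Section III builds the plant and proves the lower bound. Section IV compares state and output feedback.

## II. Problem Setup

Consider the system on $\mathbb R^n$ with scalar input
$$x_{t+1}=f(x_t)+e_1u_t+d_t,\qquad y_t=x_t+v_t. \tag{1}$$

**Assumption 1.** The map $f$ is known and $L$-Lipschitz in the Euclidean norm. The vectors $x_0\sim\mathcal N(\mu,\Sigma_{\rm in})$, $d_t\sim\mathcal N(0,qI)$ and $v_t\sim\mathcal N(0,rI)$ are independent, with $q,r>0$.

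Let $\mathcal F_t$ be generated by $y_0,\dots,y_t$ and an independent random seed. A *controller* is any choice of $\mathcal F_t$-measurable inputs $u_t$. It may use unlimited computation and any number of particles. The barrier $h$ is the first coordinate. For $\gamma\in[0,1]$, write
$$h_t=h(x_t),\qquad \Delta h_t=h_{t+1}-\gamma h_t .$$

If the state is Gaussian with covariance $\Sigma$, then [1, Theorem 1] gives a sub-Gaussian parameter with
$$\sigma_{\Delta h}^2\le C\big((L+\gamma)^2\lambda_{\max}(\Sigma)+q\big). \tag{2}$$
There are two natural candidates for $\Sigma$ in (1). One is $rI$, because the estimator $y_t$ has error exactly $\mathcal N(0,rI)$. The other is $\Sigma_t=\operatorname{Cov}(x_t\mid\mathcal F_t)$. For affine $f$, both make (2) valid for the conditional law. A squared sub-Gaussian parameter is at least the variance, so we study
$$\mathsf V_t=\mathbb E\operatorname{Var}(\Delta h_t\mid\mathcal F_t).$$

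We identify $\mathbb C$ with $\mathbb R^2$. The unit circle is $\mathbb T$, the closed unit disc is $\mathbb D$, and $\chi$ is the projection onto $\mathbb D$. It is 1-Lipschitz and commutes with rotations. We write $\|\cdot\|_*$ for the root mean square of a vector's entries and $\operatorname{dist}_*$ for the associated distance. Products of vectors are entrywise. Constants $c,C>0$ may depend on $L,q,r$ unless called absolute. We use Kirszbraun's theorem repeatedly: a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.

## III. Proposed Construction

The plant stores a phase on the edges of an expander and masks it by random phases on the vertices. The plant reads almost every edge accurately, so it can recover the stored phase and renew the mask. The sensor effectively sees the phases of only a sparse forest of edges, and these reveal nothing. A cascade of growing expanders then amplifies a hidden fluctuation to size $\sqrt n$.

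### A. Upper Bounds

We first record what holds for every plant.

**Lemma 1 (Baselines).** Under Assumption 1:

(a) For every controller, $\mathsf V_t\le(L+\gamma)^2nr+q$.

(b) For every controller, $\mathbb E\lambda_{\max}(\Sigma_t)\le3rn^{3/4}$.

(c) For deterministic inputs,
$$\mathsf V_t\le q+(L+\gamma)^2\Big(L^{2t}\lambda_{\max}(\Sigma_{\rm in})+q\sum_{s<t}L^{2s}\Big).$$

*Proof.* For (a), predict $\Delta h_t$ by $f_1(y_t)-\gamma h(y_t)+u_t$. For (c), apply the Gaussian Poincaré inequality to $\Delta h_t$ as a function of $x_0,d_0,\dots,d_t$.

For (b), condition on the seed and the earlier measurements, and drop the index $t$. The conditional mean $\hat x(y)$ has Jacobian $\Sigma/r$. Put $e=\hat x-x=v-\mathbb E[v\mid y]$. Gaussian integration by parts in $v$ gives
$$\mathbb E\big[(\|v\|^2-nr)\|e\|^2\big]=2\,\mathbb E[v^\top\Sigma e]=2\,\mathbb E\operatorname{tr}\Sigma^2 .$$
By Cauchy–Schwarz and conditional Jensen, the left side is at most $r\sqrt{2n}\cdot4r\sqrt{n(n+2)}$. Hence $\mathbb E\operatorname{tr}\Sigma^2\le5r^2n^{3/2}$, which implies (b). ∎

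### B. A Phase Code That Can Be Regenerated

Fix the absolute constants
$$\delta=2^{-9},\quad\kappa=2^{-6},\quad\sigma=\delta/4,\quad\eta=\delta^2/32,\quad K=\sigma^{-1}\sqrt{8/\eta}.$$

**Lemma 2 (Graphs).** There are absolute constants $D$ and $c_1>0$ with the following property. For every large $j$, there are a group $\Gamma$ of order $m\in[2^j,2^{j+1}]$ and disjoint sets $S,T\subset\Gamma$ of size $D$ such that:

- **(G1)** For $U\in\{S,T\}$, the operator $P_U\phi(i)=D^{-1}\sum_{s\in U}\phi(is)$ has norm at most $\kappa$ on mean-zero functions.
- **(G2)** No nonempty reduced word of length at most $c_1j$, in the letters $S\cup T$ and their inverses, equals the identity.

*Proof.* We use the graphs of Lubotzky, Phillips and Sarnak [15]. Let $p\equiv1\pmod4$ be prime, and let $\ell\equiv1\pmod{4p}$ be a large prime. The group $\mathrm{PSL}_2(\mathbb F_\ell)$ has order $m=\ell(\ell^2-1)/2$. It has $(p+1)/2$ inverse pairs of generators with no reduced relation shorter than $2\log_p\ell$. The nontrivial eigenvalues of their averaging operator $P$ have modulus at most $\rho=2\sqrt p/(p+1)$.

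Let $D=(p-1)/4$, and choose the elements of $S\cup T$ from distinct pairs. For (G1) we use the multiplicity argument of Sarnak and Xue [16]. Let $\kappa_U$ be the norm in question. The operator $P_U^*P_U$ commutes with left translations, and every nontrivial irreducible representation of the group has dimension at least $(\ell-1)/2$. Also $0\le P_U\le6P$ entrywise. Therefore
$$\tfrac{\ell-1}{2}\,\kappa_U^{2k}\le\operatorname{tr}(P_U^*P_U)^k\le6^{2k}(1+m\rho^{2k}).$$
Taking $k=\lceil\ln m/(2\ln(1/\rho))\rceil$ gives $\limsup_{\ell\to\infty}\kappa_U\le6\rho^{1/3}$. Fix $p$ so that this is less than $\kappa$. The prime number theorem in progressions supplies $\ell$ with $m\in[2^j,2^{j+1}]$ for every large $j$. ∎

Call $E=\Gamma\times(S\cup T)$ the edge set. Write $X\in\mathbb D^E$ as $(Z,w)$, where $Z$ is its $S$-part and $w$ its $T$-part. Define
$$\mathsf c(z)_{i,s}=z_i\bar z_{is}\quad(s\in S),\qquad\mathcal K=\{\omega\,\mathsf c(z):\omega\in\mathbb T,\ z\in\mathbb T^\Gamma\}.$$
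Here $\omega$ is the stored phase and $z$ is the mask. We call $Z$, and also $X$, *good* if $\operatorname{dist}_*(Z,\mathcal K)\le\delta$.

A triple $g=(\beta,\zeta,\zeta')\in\mathbb T\times\mathbb T^\Gamma\times\mathbb T^\Gamma$ acts on $X$ by multiplying entry $(i,s)$ by
$$\beta\,\zeta_i\bar\zeta_{is}\quad(s\in S),\qquad\zeta'_i\bar\zeta_{is}\quad(s\in T). \tag{3}$$

**Lemma 3 (Regeneration).** There are maps $\Omega:\mathbb D^E\to\mathbb D$ and $\Lambda:\mathbb D^E\to\mathbb D^{\Gamma\times S}$ such that:

- **(R1)** The maps $\sqrt m\,\Omega$ and $\Lambda$ have Euclidean Lipschitz constants bounded by an absolute constant.
- **(R2)** For all $g$ and $X$, $\Omega(gX)=\beta\,\Omega(X)$ and $\Lambda(gX)=\mathsf c(\zeta')\Lambda(X)$.
- **(R3)** If $Z$ is good, then $|\Omega(Z,w)|=1$. Suppose also that the entries of $w$ are independent, and that each lies in any given disc of radius $2/K$ with probability at most $\eta$. Then
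$$\mathbb P\big(\operatorname{dist}_*(\Lambda(Z,w),\mathcal K)>\delta/2\big)\le e^{-2\eta^2m}.$$

*Proof.* **Reading the phase.** Take two codewords $\omega\mathsf c(z)$ and $\omega'\mathsf c(z')$. Put $\zeta=z\bar z'$ and $\nu=|m^{-1}\sum_i\zeta_i|^2$. Split $\zeta$ into its mean and a mean-zero part. By (G1),
$$\|\omega\mathsf c(z)-\omega'\mathsf c(z')\|_*^2\ge2-2\nu\operatorname{Re}(\omega\bar\omega')-2\kappa(1-\nu)\ge\nu|\omega-\omega'|^2+(1-\nu).$$
We also have $|\omega-\omega'|^2\le4$ and $\|zz^*/m-z'z'^*/m\|_F^2=2(1-\nu)$. Thus $\omega$ and $zz^*/m$ are well-defined 2-Lipschitz functions on $(\mathcal K,\|\cdot\|_*)$.

Extend them to a scalar map $\tilde\Omega$ and a Hermitian matrix map $\tilde M$. Average over Haar measure:
$$\Omega_0(Z)=\int\bar\beta\,\tilde\Omega(\beta\mathsf c(\zeta)Z)\,d\beta\,d\zeta,$$
$$M(Z)=\int\operatorname{diag}(\bar\zeta)\,\tilde M(\beta\mathsf c(\zeta)Z)\operatorname{diag}(\zeta)\,d\beta\,d\zeta .$$
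These are still 2-Lipschitz extensions, and they are now equivariant. Set $\Omega=\chi(2\Omega_0)$. For good $Z$ we have $|\Omega_0|\ge1-2\delta$, so $|\Omega|=1$.

**Reading the mask.** For good $Z$, the matrix $M(Z)$ is within $2\delta$ of a rank-one projector. Its top eigenvalue is therefore separated from the others by at least $1/2$. If $\Pi$ is its top eigenprojector, then
$$\langle M(Z),\Pi-\Pi'\rangle\ge\tfrac14\|\Pi-\Pi'\|_F^2$$
for every rank-one projector $\Pi'$. Adding this inequality for two good points gives $\|\Pi-\Pi'\|_F\le2\|M(Z)-M(Z')\|_F$.

Let $\hat z(Z)$ be a top eigenvector with $\|\hat z\|_*=1$. It is defined up to a global phase. After aligning phases,
$$\|\hat z(Z)-\hat z(Z')\|_*\le\|\Pi-\Pi'\|_F\le4\|Z-Z'\|_* . \tag{4}$$

**Renewing the mask.** For good $X$, define
$$z_i^+=\chi\Big(K\sum_{s\in T}w_{i,s}\,\chi(\hat z_{is})\Big),\qquad\Lambda(X)=\mathsf c(z^+).$$
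The global phase of $\hat z$ cancels in $\Lambda$. All factors and degrees are bounded, so (4) gives (R1) on the good set. Under $g$, the vector $\hat z$ becomes $\zeta\hat z$ and $z^+$ becomes $\zeta'z^+$, which gives (R2) there. Now extend $\Lambda$, average over $g$ as above, and apply $\chi$ entrywise. This yields (R1) and (R2) everywhere and changes nothing on the good set.

**Correcting errors.** For good $Z$, (4) places $\hat z$ within $4\delta$ of a point of $\mathbb T^\Gamma$. Hence $W=\{i:|\hat z_i|<1/2\}$ has density $b\le64\delta^2$. By (G1), the set of $i$ with $iT\subset W$ has density at most
$$\|P_T1_W\|_*^2\le b^2+\kappa^2b\le\delta^2/32 .$$

For any other $i$, choose $s\in T$ with $is\notin W$. Given the remaining entries of $w$, the event $|z_i^+|<1$ confines $w_{i,s}$ to a disc of radius $2/K$. These events have probability at most $\eta$ and are independent over $i$. By Hoeffding's inequality, outside probability $e^{-2\eta^2m}$, the fraction of $i$ with $|z_i^+|<1$ is at most $\delta^2/32+2\eta\le\delta^2/8$.

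Move those entries radially to $\mathbb T$, sending $0$ to $1$. This changes at most a fraction $\delta^2/4$ of the entries of $\mathsf c(z^+)$, each by at most 1, and produces a codeword. ∎

### C. Links That Hide a Phase from the Sensor

Each edge value must pass through noisy, measured coordinates. A *link with delay $k$* is a subsystem of fixed dimension,
$$\theta_{t+1}=\Phi(\theta_t,a_t)+\text{process noise},$$
with input $a_t\in\mathbb D$ and output $\Psi(\theta_t)\in\mathbb D$, where $\Phi$ and $\Psi$ are Lipschitz. All its coordinates are disturbed and measured as in (1).

We require its noise variables and sensor readings to split into disjoint *passages*. The passage of $a_t$ produces the output $X=\Psi(\theta_{t+k})$ and a vector $V$ of readings. The pair $(X,V)$ is a fixed function of $a_t$ and the noise of that passage, and we call its law $Q(a_t)$. The outputs at times $0,\dots,k-1$ come from $k$ independent initial passages.

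Fix the absolute constant $\varepsilon=\min\{\eta/2,\ 8^{-1/c_1}/(4D)\}$. We need four properties:

- **(L1)** For every input $a$, $\mathbb E|X-a|^2\le\delta^2/8$.
- **(L2)** If $a=0$, then $X$ lies in any given disc of radius $2/K$ with probability at most $\eta$.
- **(L3)** For all $a,a'$, $\mathrm{KL}(Q(a)\,\|\,Q(a'))\le C|a-a'|^2$.
- **(L4)** There are probability kernels with $Q=(1-\varepsilon)Q_0+\varepsilon Q_1$ such that, for every $\beta\in\mathbb T$,
$$(X,V)\sim Q_0(a)\ \Longrightarrow\ (\beta X,V)\sim Q_0(\beta a).$$

We call a link *admissible* if it has these properties and can be *started* at each $a\in\{0,1\}$. This means that, for some Gaussian $\theta_0$, the initial outputs satisfy (L1) and (L2) for that $a$.

**Lemma 4 (Amplifier Link).** Let $1<\lambda\le2$ and $\lambda^{k-1}\le L_0$. Choose $A>0$ with $A^2\sigma^2=2q\sum_{l=0}^{k-1}\lambda^{-2l}$. On $\mathbb C^k$, set
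$$\Phi(b,a)=(Aa,\lambda b^1,\dots,\lambda b^{k-1}),\qquad\Psi(b)=\chi\big(b^k/(A\lambda^{k-1})\big).$$
This link is admissible whenever $qk^2/r$ is below a positive constant depending only on $L_0$.

*Proof.* A passage occupies the entries $\mathbf b=(b^l_{t+l})_{l=1}^k$, and $V$ is $\mathbf b$ plus sensor noise. Its output is $\chi(a+\xi)$, where $\xi$ is a circular Gaussian with $\mathbb E|\xi|^2=\sigma^2$. This gives (L1). The probability in (L2) is at most $4/(K\sigma)^2+e^{-1/\sigma^2}\le\eta$. Property (L3) follows from the divergence between shifted Gaussians. To start the link, give register $l$, independently, the law it would have $l$ steps into a passage.

For (L4), let $\psi_{\mathbf b}$ be the pointwise infimum over $\beta\in\mathbb T$ of the densities of $\mathcal N(\beta\mathbf b,rI)$. These densities differ only along the plane $\mathbb C\mathbf b$. With $\rho=\|\mathbf b\|/\sqrt r$, polar coordinates in that plane give
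$$\int\psi_{\mathbf b}=\int_0^\infty u\,e^{-(u+\rho)^2/2}\,du\ge1-\sqrt{\pi/2}\,\rho .$$
Moreover,
$$\mathbb E\|\mathbf b\|^2\le kL_0^2(A^2+2qk)\le4L_0^2qk^2/\sigma^2 .$$

Thus, for small $qk^2/r$, the measure $\mathbb P_a(d\mathbf b)\,\psi_{\mathbf b}(V)\,dV$ has mass at least $1-\varepsilon$. It lies below the law of $(\mathbf b,V)$. Replacing $a$ by $\beta a$ rotates $\mathbf b$ in law and leaves $\psi_{\mathbf b}$ unchanged. Take $Q_0(a)$ to be the normalized image of this measure in $(X,V)$, and let $Q_1$ be the remainder. ∎

The next link works however accurate the sensor is. It is a pulse-position wiretap code, and it uses only the fact that $q+r>q$.

**Lemma 5 (Wiretap Link).** For all $q,r>0$, there is an admissible link with delay 1.

*Proof.* The state is $(G,b,G')$, where $G\in\mathbb R^3$ and $G'\in\mathbb R^2$. We take
$$\Phi=(0,\operatorname{Enc}(a,G),0),\qquad\Psi=\chi\big(\operatorname{Dec}(b)+\xi(G')\big).$$
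The passage of $a_t$ consists of $G_t,b_{t+1},G'_{t+1}$ and their readings. Let $\tau>0$ be small.

**Private randomness.** Given their readings, the coordinates of $G,G'$ are independent Gaussians of variance $qr/(q+r)$. For large $M$, the vector $(U,U')=M(G,G')\bmod1$ therefore has conditional density at least $1-\tau$ on $[0,1)^5$, whatever the readings. So, with mixture weight $1-\tau$, it is uniform and independent of those readings. We work in this mixture component.

**Encoder.** Round $a$ coordinatewise to
$$\alpha=\tau\lfloor a/\tau+(U_1,U_2)\rfloor .$$
Then $|\alpha-a|\le2\tau$, and $\alpha$ ranges over a finite set $\mathcal A$. For a large integer $B$, put $\iota=\lceil BU_3\rceil$ and $A=\sqrt{(2q+r)\ln B}$. Define
$$\operatorname{Enc}(a,G)=Ae_{\alpha,\iota}\in\mathbb R^{\mathcal A\times[B]}$$
whenever $U_1$, $U_2$, $BU_3$ and both coordinates of $a/\tau+(U_1,U_2)$ are at distance at least $\tau$ from the integers.

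For each $a$, this event has probability at least $1-10\tau$. On it, $\iota$ is uniform and independent of $\alpha$. Points $(a,G)$ with different codewords are uniformly separated, so the encoder is Lipschitz. Extend it to all $(a,G)$.

**Decoder.** Set $\operatorname{Dec}(b)=\alpha$ if one coordinate $(\alpha,\iota)$ is at least $A-\sqrt A$ and all others are at most $A-2\sqrt A$. These sets are separated, so this map also has a Lipschitz extension. The largest process noise coordinate is $(1+o(1))\sqrt{2q\ln B}$ in probability. Hence decoding succeeds with probability tending to 1 as $B\to\infty$.

**Secrecy.** Fix $\alpha$, and let $Y$ be the reading of $b$. Its likelihood ratio against $\mathcal N(0,(q+r)I)$ is an average of $B$ terms $W_\iota$. Under that reference law they are independent, have mean 1, and satisfy
$$\mathbb EW_\iota^{1+s}=B^{s(1+s)\rho},\qquad\rho=\frac{2q+r}{2q+2r}<1 .$$
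Choose $s\in(0,1)$ with $(1+s)\rho<1$. The von Bahr–Esseen inequality [17] bounds the absolute $(1+s)$-th moment of a sum of independent centered variables by twice the sum of their absolute moments. It gives
$$\mathbb E\Big|B^{-1}\sum_\iota W_\iota-1\Big|^{1+s}\le CB^{-s+s(1+s)\rho}\to0 .$$
So each of the finitely many measures $\mathbb P(Y\in\cdot\,,\ \operatorname{Dec}(b)=\alpha\mid\alpha)$ is within $o(1)$ of the reference law in total variation. Fix $B$ so that they have a common minorant of mass at least $1-\tau$.

**Output.** Let $\xi$ be a Lipschitz function of $U'\in(\mathbb R/\mathbb Z)^2$ that is uniform on the disc of radius $\sigma$. To obtain one, fold the torus onto a square and map concentric squares to concentric circles at constant speed. For every possible $\alpha$, the law of $\alpha+\xi$ dominates $(1-2\tau/\sigma)^2$ times the law of $a+\xi^\circ$. Here $\xi^\circ$ is uniform on the disc of radius $\sigma-2\tau$.

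Combining these steps gives
$$Q(a)\ge(1-\tau)^2(1-10\tau)(1-2\tau/\sigma)^2\,Q_0(a).$$
Under $Q_0(a)$, the output is $\chi(a+\xi^\circ)$, and $V$ is independent of it with a law that does not depend on $a$. Choose $\tau$ so that the prefactor is at least $1-\varepsilon$. This proves (L4).

The quantities in (L1) and (L2) are at most $\sigma^2+4\varepsilon\le\delta^2/8$ and $4/(K\sigma)^2+\varepsilon\le\eta$, respectively. For (L3), condition on $G$ and use the Lipschitz bound on the encoder. To start the link, use covariance $qI$ and mean $(0,Ae_{\alpha,1},0)$ with $|\alpha-a|\le2\tau$. The same minorization then holds for the initial output. ∎

### D. The Plant and Its Hidden Phase

For $j=J,\dots,2J$, take a group $\Gamma_j$ of order $m_j$ from Lemma 2, and put one link on each of its edges. We call this *stage $j$* and write $X_t^j$ for its outputs at time $t$. Its $T$-links always receive input 0. Its $S$-links receive
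$$a_t^j=\Omega(X_t^{j-1})^2\,\Lambda(X_t^j), \tag{5}$$
where the first factor is 1 for $j=J$. Put $\omega_t=\Omega(X_t^{2J})$.

By (R1) and $m_j/m_{j-1}\le4$, the map
$$(X_t^j)_j\longmapsto\big((a_t^j)_j,\ 2^J\operatorname{Re}\omega_t\big)$$
has Lipschitz constant at most an absolute constant $L_0\ge2$.

The state of the plant consists of all link states and a first coordinate obeying
$$h_{t+1}=R\operatorname{Re}\omega_t+u_t+(d_t)_1 . \tag{6}$$
Choose the largest $J$ for which these coordinates fit in $\mathbb R^n$, and set any remaining components of $f$ to zero. Then $4^J\asymp n$. Start the $S$-links at 1 and the $T$-links at 0, independently. Give the other coordinates independent $\mathcal N(0,q)$ initial values. Thus $x_0$ is Gaussian with $\Sigma_{\rm in}\preceq CI$. The inputs $u_t$ do not affect the links.

We consider two regimes.

**Regime (i): $L>1$ and $q\le c_0\min(L-1,1)^2\,r$.** Put $\lambda=\min(L,2)$, and let $k$ be least with $\lambda^k\ge L_0$. Then $k(\lambda-1)$ is bounded by an absolute constant, so Lemma 4 applies for a suitable absolute $c_0>0$. Set $R=A2^J$. Let $b^l$ collect register $l$ of all links. For two states $x,\tilde x$,
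$$\|f(x)-f(\tilde x)\|^2\le\lambda^2\sum_{l<k}\|b^l-\tilde b^l\|^2+\frac{L_0^2}{\lambda^{2k-2}}\|b^k-\tilde b^k\|^2\le L^2\|x-\tilde x\|^2 .$$

**Regime (ii): $q,r>0$ arbitrary and $L\ge L_*(q,r)$.** Use Lemma 5 and set $R=2^J$. The Lipschitz constant of $f$ is bounded in terms of $L_0$ and the Lipschitz constants of one link. This bound, which is independent of $n$, defines $L_*(q,r)$.

In both regimes $f$ is $L$-Lipschitz and $R\ge c\sqrt n$.

**Lemma 6 (Persistence).** For $t\le e^{c\sqrt n}$, we have $\mathbb P(|\omega_t|\ne1)\le Cn^{-1/4}$.

*Proof.* By (L1) and Hoeffding's inequality, the $S$-outputs of stage $j$ are within $\delta/2$ of their inputs in $\|\cdot\|_*$, except with probability $e^{-cm_j}$. In particular, the initial outputs are good outside such an event.

Suppose all stages are good at time $t$. The $T$-outputs at time $t$ are independent of one another, of the $S$-outputs at time $t$, and of all earlier outputs. By (L2) and (R3), the input (5) is within $\delta/2$ of $\mathcal K$, except with probability $e^{-2\eta^2m_j}$. Outside these exceptional events, all stages are good at time $t+k$. A union bound gives failure probability at most $C(t+1)Je^{-c2^J}$, and $2^J\asymp\sqrt n$. ∎

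Let $\mathcal W_t$ consist of all link readings up to time $t$, together with the exact values $\omega_0,\dots,\omega_{t-1}$.

**Lemma 7 (Hidden Phase).** Let $C\ln n\le t\le e^{c\sqrt n}$, and let $\Theta$ be an independent uniform angle. The laws of $(\mathcal W_t,\omega_t)$ and $(\mathcal W_t,e^{\mathrm i\Theta})$ are within $Cn^{-1/4}$ in total variation.

*Proof.* Passages with output times in different residue classes modulo $k$ form independent systems. Also, readings taken by time $t$ from a passage with input time at least $t$ involve only that passage's own noise. It therefore suffices to treat the passages in the class of $t$ that end by time $t$.

Number their output times as rounds $l=0,\dots,N$, and index the outputs by round. Given the earlier rounds, the pairs $(X,V)$ in round $l\ge1$ are independent, with laws $Q(a)$ for their respective inputs. By (L4), we may first declare each of these passages *open* independently with probability $\varepsilon$. We then use $Q_1$ on open passages and $Q_0$ on the others.

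**A small perturbation.** Fix $\phi\in[-\pi,\pi]$, and put
$$l_j=N-(2J-j),\qquad\beta_j=\exp(\mathrm i\phi\,2^{j-2J}).$$
Define a perturbed chain by multiplying by $\beta_J$ the inputs that produce round $l_J$ of stage $J$. Only one transition changes, and $|\beta_J-1|\le\pi2^{-J}$. By (L3) and Pinsker's inequality, the two laws of all outputs and readings differ in total variation by at most
$$C\sqrt{m_J}\,2^{-J}\le Cn^{-1/4}. \tag{7}$$

**The open passages form trees.** For stage $j$, form a graph on $\Gamma_j\times\{1,\dots,N+1\}$. The round-$l$ passage on edge $(i,s)$ joins

- $(is,l)$ to $(i,l)$ if $s\in S$;
- $(is,l)$ to $(i,l+1)$ if $s\in T$.

At each vertex, each letter $s^{\pm1}$ labels at most one edge. So degrees are at most $4D$, and every cycle spells a reduced word. By (G2), every cycle is longer than $\ell_0=\lfloor c_1J\rfloor$.

Let $\mathcal O$ be the event that, in every stage $j$, no open self-avoiding path with $\ell_0$ edges starts in layer $l_j$. By the choice of $\varepsilon$,
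$$\mathbb P(\mathcal O^c)\le\sum_jm_j(4D\varepsilon)^{\ell_0}\le C2^{-J}. \tag{8}$$
Since $t\ge C\ln n$, we may assume $N\ge J+\ell_0+1$. On $\mathcal O$, an open component that meets layer $l_j$ can neither contain a cycle nor reach layer 1, because either would give a forbidden path.

**Absorbing the perturbation in the masks.** Fix a set of open passages in $\mathcal O$. Let $\beta_l^j=\beta_j$ if $l=l_j$, and $\beta_l^j=1$ otherwise. We choose phases $\zeta_l^j\in\mathbb T^{\Gamma_j}$ so that, under
$$g_l^j=(\beta_l^j,\zeta_l^j,\zeta_{l+1}^j),$$
every open passage has multiplier 1 in (3). On each tree that meets layer $l_j$, solve these equations edge by edge from a root. Elsewhere, set all phases to 1. In particular $\zeta_1^j\equiv1$, and we let $g_0^j$ be the identity.

Put $\tilde X_l^j=g_l^jX_l^j$, and leave all readings unchanged. By (R2), evaluating (5) at $\tilde X_{l-1}$ multiplies the original input by
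$$(\beta_{l-1}^{j-1})^2\,\mathsf c(\zeta_l^j)=\beta_l^j\,\mathsf c(\zeta_l^j)\qquad(j>J).$$
For $j=J$, the factor $\beta_l^J$ is supplied by the perturbation. So, under the perturbed rule, each passage has its input and its output multiplied by the same phase. This also holds for $T$-links, whose input is zero.

On open passages that phase is 1. On the other passages, (L4) gives the correct transition law. By induction over rounds, $(\tilde X,V)$ has exactly the law of the perturbed chain with the same open passages.

By (R2), this transformation fixes $\Omega(X_l^{2J})$ for $l<N$ and multiplies $\Omega(X_N^{2J})$ by $e^{\mathrm i\phi}$. Hence (7) and (8) place $(\mathcal W_t,\omega_t)$ within $Cn^{-1/4}$ of $(\mathcal W_t,e^{\mathrm i\phi}\omega_t)$. Average over $\phi$ and apply Lemma 6. ∎

### E. The Lower Bound

**Theorem 1 (Unpredictability of the Barrier Increment).** There are an absolute constant $c_0>0$ and finite constants $L_*(q,r)$ with the following property. Fix $q,r>0$ and $L>1$ such that
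$$q\le c_0\min(L-1,1)^2\,r\qquad\text{or}\qquad L\ge L_*(q,r).$$
For every large $n$, there are a plant satisfying Assumption 1 with $\Sigma_{\rm in}\preceq CI$, and a number $R\ge c\sqrt n$, such that
$$\mathbb P\big(|\Delta h_t-\hat\Delta|\le R/2\big)\le\tfrac12+Cn^{-1/4}.$$
This holds for every controller, every $\gamma\in[0,1]$, every $t$ with $C\ln n\le t\le e^{c\sqrt n}$, and every $\mathcal F_t$-measurable estimate $\hat\Delta$. At these times, $cn\le\mathsf V_t\le Cn$.

*Proof.* Take the plant of Section III-D. Enlarge $\mathcal W_t$ by the seed and by the initial values and all noise variables of the coordinates outside the links. These are independent of the links, so Lemma 7 still holds. By (6) and induction, the enlarged $\mathcal W_t$ determines $y_s$, $u_s$ and $h_s$ for all $s\le t$.

An interval of length 1 contains $\cos\Theta$ with probability at most $1/2$. Hence, for every event $\mathcal E$ and every variable $\hat h$ determined by $\mathcal W_t$,
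$$\mathbb P\big(\mathcal E\cap\{|h_{t+1}-\hat h|\le R/2\}\big)\le\tfrac12\mathbb P(\mathcal E)+Cn^{-1/4}. \tag{9}$$
Taking $\hat h=\hat\Delta+\gamma h_t$ proves the first claim. Taking $\hat\Delta$ to be the conditional mean gives $\mathsf V_t\ge R^2/12$ for large $n$. The upper bound is Lemma 1(a). ∎

**Remark 1 (Failure of (2)).** The squared sub-Gaussian parameter of the true conditional law has mean at least $cn$. The right side of (2) is $O(1)$ for $\Sigma=rI$. By Lemma 1(b), it has mean $O(n^{3/4})$ for $\Sigma=\Sigma_t$. Thus neither version of (2) holds with a constant independent of $n$.

**Remark 2 (Optimality).** Theorem 1 covers the controller $u\equiv0$. For that controller and $L\le1$, Lemma 1(c) gives $\mathsf V_t=O(\ln n)$ at times $t=O(\ln n)$. So the theorem is false for $L\le1$. For $L>1$, the same bound shows that a waiting time of order $\ln n$ is necessary.

**Remark 3 (Smooth Plants).** The map $f$ can be taken $C^\infty$. Mollification preserves its Lipschitz constant and changes it uniformly by an arbitrarily small $\rho$. For every controller, the laws of the two closed loops up to time $H$ differ in relative entropy by at most $H\rho^2/(2q)$.

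## IV. Comparison of State and Output Feedback

Consider the corridor $\mathcal C=\{x:|h(x)|\le R/2\}$. Its barrier $|h|-R/2$ is convex and 1-Lipschitz, as [1] requires.

**Corollary 1 (Cost of Estimation).** For the plant of Section III-D and large $n$:

(a) The state feedback $u_t=-f_1(x_t)$ keeps the state in $\mathcal C$ for $e^{cn}$ steps with probability at least $1-e^{-cn}$.

(b) Under every controller based on the measurements, the state leaves $\mathcal C$ within $C\ln n$ steps with probability at least $1-Cn^{-1/4}$.

Conversely, for every plant satisfying Assumption 1 and large $n$:

(c) The unconstrained output feedback $u_t=-f_1(y_t)$ keeps $|h_t|\le3L\sqrt{nr}$ for $1\le t\le e^{cn}$ with probability at least $1-e^{-cn}$.

*Proof.* In (a), every $h_t$ is $\mathcal N(0,q)$. In (c), $|h_{t+1}|\le L\|v_t\|+|(d_t)_1|$. Gaussian tail bounds and a union bound prove both.

For (b), let $s_t$ be the probability of remaining in $\mathcal C$ through time $t$. In the time range of Theorem 1, (9) gives $s_{t+1}\le s_t/2+Cn^{-1/4}$. Iterate this $\lceil\log_2n\rceil$ times. ∎

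Table I lists the corridor half-width needed to remain safe at times $1,\dots,n$ with probability $0.99$, with unconstrained inputs. For affine $f$, the feedback in (c) makes $h_{t+1}$ a centered Gaussian of variance at most $L^2r+q$, which gives the second row.

| Plant | Information | Worst-case half-width |
|---|---|---|
| $L$-Lipschitz | exact state | $O(\sqrt{\ln n})$ |
| Affine and $L$-Lipschitz | noisy state | $O(\sqrt{\ln n})$ |
| $L$-Lipschitz, regime (i) or (ii) | noisy state | $\Theta(\sqrt n)$ |

*Table I. Safety margins for fixed $L,q,r$.*

## V. Conclusion

Lipschitz dynamics, Gaussian noise and a full-state sensor do not imply dimension-free concentration of the barrier increment given the measurements. In both regimes of Theorem 1, the best estimator has the same worst-case error order, $\sqrt n$, as substituting the latest measurement into the model. A dimension-free extension of [1] to the true conditional law therefore needs a further structural assumption.

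The constants in our construction are very large, and we make no claim about low-dimensional plants. We also leave open the remaining parameter range, in particular $L$ slightly above 1 with a sensor that is accurate relative to the process noise.
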